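# Two Timer Settings Make the Gain Margin of ChronoSync NP-Hard to Approximate Within a Factor 1+ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ChronoSync protocol of Zegers and Phillips, every agent broadcasts its software time according to its own timer. This work asks how close a tractable stability test can come to the protocol's true gain margin. For each odd $m\ge3$, we show that the margin is NP-hard to approximate within a factor $1+\varepsilon$, where $\varepsilon>0$ is a small constant depending only on $m$. This holds on static, undirected, unweighted graphs of bounded degree, with the agents' longest broadcast intervals restricted to the two values $m-2$ and $m$. The ratio of these values can thus be arbitrarily close to one, although for ratio one the margin is given by a Laplacian eigenvalue. Conversely, if there are at least three agents and broadcast intervals may be arbitrarily short, a formula in the degrees gives the margin within a factor of five. The matrix inequality originally proposed for ChronoSync can miss the margin by a factor $n/\ln(4n)$ on a star with $n$ leaves.

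## I. Introduction

### A. Motivation

ChronoSync [1] synchronizes software clocks by consensus on intermittently broadcast samples. Each agent chooses its own timer parameters, so an agent with little power can broadcast less often than its neighbors. The designer must then decide how large the coupling gain can be. Theorem 1 of [1] gives a sufficient condition in the form of a timer-dependent matrix inequality, and its authors seek a practical way to verify it. One might hope that a better Lyapunov function would give a tractable test that is exact, or nearly so. We show that the freedom to choose different timers rules this out, under standard complexity assumptions.

### B. Literature Review

Synchronous consensus with gain $k$ and period $T$ converges exactly when $kT\lambda_{\max}(L)<2$ [2]. Sufficient conditions under asynchronous sampling appear in [1], [3], [5]. Our energy estimate uses the passivity of the sample-and-hold error, which Fujioka exploited in [4].

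Growth rates of switched linear systems are hard to approximate [6], and a recent preprint shows that their uniform stability in continuous time is undecidable [7]. Stability of asynchronous linear iterations has no semialgebraic criterion [8]. The closest result is that of Blondel and Olshevsky [9], who show that deciding consensus under arbitrary switching among given stochastic matrices is NP-hard. These results encode the instance in freely chosen system matrices. In ChronoSync the agents are identical integrators, the coupling is one fixed unweighted Laplacian, and only the sampling times vary. We know of no earlier hardness result for this setting.

### C. Contribution

Theorem 1 proves constant-factor hardness for the gain margin on bounded-degree graphs with two timer settings. Consequently, unless NP = coNP, every stability test with polynomial-size, efficiently checkable certificates is conservative by a fixed factor on some such networks (Corollary 1, stated for $T_1^p\le T_2^p/2$). Theorem 2 shows that a constant factor is the correct order when intervals may be arbitrarily short and $N\ge3$. Section VI shows that the test in [1] achieves no constant factor.

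The reduction places agents near their individual stability limits, where their held samples resemble square waves. Waves of two different periods reinforce each other most at finitely many relative phases, and these phases serve as colors. Encoding discrete variables by subharmonic phase locking is familiar from oscillator-based Ising machines [10], and enforcing consistency with expanders goes back to [11]. The main work here is to prove that no broadcast schedule, however irregular, destabilizes the network when the coloring instance is far from satisfiable.

## II. Preliminaries

### A. Notation

Fix an odd integer $m\ge3$, and let $l:=m-2$ and $\Pi:=ml$. For $P\in\{1,l,m\}$ and $\phi\in\mathbb R$, define the square wave
$$s_P^\phi(t):=(-1)^{\lfloor (t-\phi)/P\rfloor}.$$
Each such wave changes sign under a shift by $\Pi$, so a product of two is $\Pi$-periodic. We write $\langle f,g\rangle$ for the mean of $f^\top g$ over any interval of length $\Pi$, and $\|f\|^2:=\langle f,f\rangle$. The Euclidean norm is $|\cdot|$.

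**Lemma 1.** For $P\in\{1,l,m\}$,
$$\langle s_P^\phi,s_P^\psi\rangle=1-2|\phi-\psi|/P\quad\text{if }|\phi-\psi|\le P,\tag{1}$$
$$\sum_{j\in\mathbb Z_P}s_P^{\phi+2j}=s_1^\phi,\tag{2}$$
$$\langle s_m^\phi,s_l^\psi\rangle=\Pi^{-1}\langle s_1^\phi,s_1^\psi\rangle.\tag{3}$$
△

*Proof.* The waves in (1) disagree for a fraction $|\phi-\psi|/P$ of the time.

For (2), divide a period of $s_P^\phi$ into unit cells numbered $0,\dots,2P-1$. Since $P$ is odd, the values on the even cells sum to $1$ and those on the odd cells sum to $-1$.

In (3), $s_l^\psi$ has period $2l$, so $s_m^\phi$ may be replaced by its average over the shifts $2lj$, $j\in\mathbb Z_m$. As $\gcd(l,m)=1$, this average is $s_1^\phi/m$ by (2). It has period $2$, so $s_l^\psi$ may likewise be replaced by $s_1^\psi/l$. ∎

### B. Graphs

The coupling graph $\mathcal G$ is simple, undirected and connected. It has $N$ nodes, degrees $d_p$ and Laplacian $L$. Let $S:=I-\mathbf 1\mathbf 1^\top/N$. We use two published results.

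* **Gap coloring** ([12], building on [13]). For some $\gamma_0>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a fraction $\gamma_0$ of the edges monochromatic.
* **Expanders** ([14, Thm. 1.3]). For each even $M\ge4$ and all sufficiently large $n$, one can construct in polynomial time an $M$-regular graph on $n$ nodes whose nontrivial adjacency eigenvalues have modulus at most $2\sqrt{M-1}+1$.

A labeling $\chi\colon V(H)\to\mathbb Z_m$ of a graph $H$ *satisfies* the edge $uv$ if $\chi(u)-\chi(v)=\pm(m-1)/2$. Since $(m-1)/2$ is invertible modulo $m$, this relation is an $m$-cycle on $\mathbb Z_m$. We call $H$ *satisfiable* if some labeling satisfies every edge. We call it *$\gamma$-frustrated* if every labeling fails on at least a fraction $\gamma$ of the edges.

**Lemma 2.** There are $\gamma\in(0,1/4]$ and $r_0$, depending only on $m$, with the following property. For each fixed positive multiple $r$ of $r_0$, it is NP-hard to distinguish satisfiable from $\gamma$-frustrated $r$-regular graphs. △

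*Proof.* We transform a gap coloring instance $H_0$ in four steps.

1. Give each node $v$ a clique $v_1,\dots,v_m$, and join $v$ to every $v_i$ with $i\ge4$. For each edge $uv$ of $H_0$, keep $uv$ and add $u_iv_j$ for all $i\ne j$. A proper 3-coloring extends to a proper $m$-coloring. Conversely, given any $m$-coloring, assign to $v$ an index $i\le3$ such that $v$ and $v_i$ have the same color, or any index in $\{1,2,3\}$ if there is none. If the subgraph on $u$, $v$ and their cliques is properly colored, then $u_i$ and $v_i$ agree for all $i$, so $u$ and $v$ get different indices. Each monochromatic edge therefore spoils at most five edges of $H_0$.
2. Replace each edge by a path with $m-2$ edges. Two nodes of an $m$-cycle are joined by a walk of length $m-2$ exactly when they are distinct. So a path can be satisfied exactly when its ends have different labels.
3. Let $r_0=r_0(m)$ bound the degrees. Take $2r_0$ copies of the graph and split them into two equal groups. Between the two groups of copies of each node $v$, insert an $(r_0-\deg v)$-regular bipartite graph. A satisfying labeling extends by adding $(m-1)/2$ on the second group. The result is $r_0$-regular with $O_m(|E(H_0)|)$ edges, so negative instances become $\gamma$-frustrated for some $\gamma=\gamma(m)$.
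4. Replace each node by $r/r_0$ twins and each edge by a complete bipartite graph. Satisfiability is preserved. Choosing one twin of each node at random shows that $\gamma$-frustration is preserved too. ∎

## III. Problem Formulation

Let $\vartheta$ and $\hat\vartheta$ be the software times and their broadcast estimates in [1], and let $a^\star$ be the desired drift. Put $x:=\vartheta-a^\star t\mathbf 1$, $h:=\hat\vartheta-a^\star t\mathbf 1$ and $e:=x-h$. With coupling gain $k$ and estimator gains $k_a,k_\theta>0$, the closed loop flows according to
$$\dot x=-kLh+\tilde a+\zeta,\qquad \dot h=0,\qquad \dot{\tilde a}=-k_a\tilde\theta,\qquad \dot{\tilde\theta}=\tilde a-k_\theta\tilde\theta+\zeta,\tag{4}$$
where $|\zeta_p|\le\delta_p$. Agent $p$ has a timer $\tau_p\in[0,T_2^p]$ that decreases at a rate in $[b_p-\delta_p,b_p+\delta_p]$, with $b_p>\delta_p$. When the timer reaches zero, the agent broadcasts, $h_p$ is reset to $x_p$, and $\tau_p$ is reset into $[T_1^p,T_2^p]$.

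The time between broadcasts therefore lies between
$$\underline T_p:=\frac{T_1^p}{b_p+\delta_p}\qquad\text{and}\qquad T_p:=\frac{T_2^p}{b_p-\delta_p}.$$
In the hybrid system of [1], the initial timer values are arbitrary and the timer perturbation is independent of $\zeta$. Hence every schedule with first broadcasts in $[0,T_p]$ and gaps in $[\underline T_p,T_p]$ occurs with $\tilde a=\tilde\theta=\zeta=0$. In that case (4) reduces to
$$\dot x=-kLh,\qquad h_p^+=x_p\ \text{ at the broadcasts of }p.\tag{5}$$

Let $\xi:=(Sx,e)$ and $\mathbf z:=(\xi,\tilde a,\tilde\theta)$. Then $|\mathbf z|$ is the distance to the attractor of [1].

**Definition 1.** A gain $k$ is *stabilizing* if there are $\alpha,\kappa_1,\kappa_2>0$ such that every solution satisfies
$$|\mathbf z(t,j)|\le\kappa_1\exp(-\alpha(t+j))\,|\mathbf z(0,0)|+\kappa_2,$$
where $j$ counts broadcasts. The *gain margin* $k^\star$ is the supremum of all $K$ such that every gain in $(0,K)$ is stabilizing. The *free margin* $k^\circ\le k^\star$ is the infimum of $k^\star$ over all choices of $T_1^p\in(0,T_2^p]$. △

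The estimate in Definition 1 is the conclusion of [1, Thm. 1], whose matrix inequality does not involve $T_1^p$. Let $k_{\rm LMI}$ be the supremum of the gains for which that inequality is feasible.

If (5) has a periodic solution with $\xi\not\equiv0$ under an admissible schedule, then $k$ is not stabilizing, because the solution can be scaled arbitrarily.

The objective is to determine how well the margins can be computed from $\mathcal G$ and $(T_p)$.

## IV. Hybrid System Development

Take $\gamma$ and $r_0$ from Lemma 2, and fix a multiple $r$ of $r_0$ with $\gamma r\ge3\Pi$. Set
$$M:=50r^2\Pi,\qquad \Lambda:=\frac{M+rl/2}{\Pi}.$$
Let $D>\max\{M+r,\Lambda^2\}$ be an integer. It will be fixed in Lemma 7 and depends only on $m$.

Let $H$ be an $r$-regular graph on $n$ nodes. Taking disjoint copies, we may assume that $n$ is large. Let $X$ be an $M$-regular expander on $V(H)$ whose nontrivial eigenvalues have modulus at most $M/2$. The network $\mathcal G(H)$ consists of the following parts.

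* **Core agents.** These form the sets $U:=V(H)\times\mathbb Z_m$, where $T_p=m$, and $W:=V(H)\times\mathbb Z_l$, where $T_p=l$. A core agent has weight $w_p:=\Pi/T_p$.
* **Instance edges.** Join $(u,i),(v,i)\in U$ whenever $uv\in E(H)$.
* **Locking edges.** Join $(u,i)\in U$ to $(v,j)\in W$, for all $i$ and $j$, whenever $uv\in E(X)$. Agent $p$ meets $Mw_p$ locking edges.
* **Leaves.** Attach leaves to each core agent until $d_p=w_pD$. A leaf has the same $T_p$ as its neighbor. Let $n_U,n_W>0$ be the numbers of leaves per agent of $U$ and of $W$.

Write the adjacency matrix of the core as $A=A_H+A_X$, corresponding to instance and locking edges. The biadjacency matrix of the locking edges is the Kronecker product of the adjacency matrix of $X$ with an $m\times l$ all-ones matrix. So the normalized adjacency matrix of the locking graph has second largest eigenvalue at most $1/2$. In particular, $\mathcal G(H)$ is connected. Its maximum degree is $mD$.

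Finally, define
$$K:=\frac{2}{\Pi(D+\Lambda)},\qquad \rho_0:=\frac{\Lambda-1}{D},\qquad K':=\frac{2(1-\rho_0)}{\Pi D}.\tag{6}$$
Then $K'/K=1+1/D-\Lambda(\Lambda-1)/D^2>1$.

## V. Stability Analysis

We start with an energy criterion that holds on every graph. Call a locally finite schedule *$c$-free* if each agent $p$ first broadcasts by time $cT_p$ and has gaps of at most $cT_p$. No lower bound is placed on the gaps. Along (5), let
$$Q(t):=\int_0^t h^\top Lh,$$
and let $J(t)$ be the sum of the squared jumps of all $h_p$ during $[0,t]$.

The symbol $\mathcal O_0$ denotes a term bounded by a constant times $|\xi(0)|^2$. That constant may depend on the network and the gain, but not on the schedule, the solution or the time. Since $\xi$ has linear flow and $|\xi|$ does not increase at broadcasts,
$$|\xi(t)|\le \exp(C_0(t-t'))\,|\xi(t')|\qquad(t\ge t')\tag{7}$$
for some $C_0$ independent of the schedule.

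**Lemma 3.** Let $k,c,\beta>0$. Suppose that
$$J(t)\le(2-\beta)kQ(t)+\mathcal O_0$$
for every solution of (5) with a $c$-free schedule and every $t\in\Pi\mathbb Z_{>0}$ at which all agents broadcast. Then every gain in $(0,ck]$ is stabilizing, for every choice of the $T_1^p$. △

*Proof.* The quantity $|Sx|^2-|e|^2$ has derivative $2h^\top\dot x=-2kh^\top Lh$. At a broadcast it increases by the squared jump. It is nonnegative once all agents have broadcast at time $t$, so $\beta kQ(t)\le\mathcal O_0$.

Inserting a broadcast of every agent at time $t$ keeps a schedule $c$-free and does not change $Q(t)$. Hence $Q(\infty)\le\mathcal O_0$ for all $c$-free schedules.

Both $|Sh|^2$ and $|\dot x|^2$ are bounded by multiples of $h^\top Lh$. Also, $|e_p(t)|\le\int_{t-cT_p}^t|\dot x_p|$ for $t\ge cT_p$. Together with (7), this gives $\int_0^\infty|\xi|^2\le\mathcal O_0$.

We now follow Datko's argument [15]. The integral bound and (7) give $|\xi(t)|\le C_1|\xi(0)|$. The class of schedules is shift invariant, so $|\xi(t)|\le C_1|\xi(t')|$ for all $t'\le t$. Squaring and integrating over $t'$ yields $t|\xi(t)|^2\le\mathcal O_0$. Thus $|\xi|$ halves within a fixed time, and (5) is uniformly exponentially stable.

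Rescaling time turns a gain $k'\le ck$ with gaps at most $T_p$ into the gain $k$ with a $c$-free schedule. In (4), the $(\tilde a,\tilde\theta)$ subsystem is Hurwitz and $\zeta$ is bounded. Variation of constants and the bound $j\le N(1+t/\min_p\underline T_p)$ complete the proof. ∎

Let $I_p(t)$ be the hold interval of agent $p$ that contains $t$, with the first interval starting at $0$. Every jump of $h_p$ after the first equals the integral of $\dot x_p$ over a hold interval. By Cauchy–Schwarz and (7),
$$J(t)\le\int_0^t\sum_p|I_p|\,\dot x_p^2+\mathcal O_0.\tag{8}$$
Put $\mathsf T:=\operatorname{diag}(T_p)$ and $\mu:=\max_pd_pT_p$. For $1$-free schedules, the integral in (8) is at most $k^2\lambda_{\max}(\mathsf T^{1/2}L\mathsf T^{1/2})Q(t)$. Since $L\preceq2\operatorname{diag}(d_p)$, Lemma 3 gives
$$k^\circ\ge\frac{2}{\lambda_{\max}(\mathsf T^{1/2}L\mathsf T^{1/2})}\ge\frac1\mu.\tag{9}$$
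This is the passivity argument of [4] applied to (5), and we use it only as a baseline. If all $T_p$ equal $T$, synchronous broadcasts at gain $2/(T\lambda_{\max}(L))$ reverse a top eigenvector in every period. Both margins then equal this number.

We now turn to $\mathcal G(H)$, beginning with the satisfiable case.

**Lemma 4.** If $H$ is satisfiable, then for some gain $k_H\le K$, system (5) on $\mathcal G(H)$ has a periodic solution with $\xi\not\equiv0$ in which every gap of agent $p$ equals $T_p$. △

*Proof.* Let $\chi$ satisfy every edge. For amplitudes $a,b,a',b'>0$, set
$$h_{(v,i)}=a\,s_m^{2\chi(v)+2i}\ \text{ on }U,\qquad h_{(v,j)}=-b\,s_l^{2j}\ \text{ on }W.$$
A leaf attached to $p$ carries the signal $-(a'/a)h_p$ if $p\in U$, and $-(b'/b)h_p$ if $p\in W$. Each agent broadcasts at its sign changes. These signals come from a solution of (5) exactly when $k\int_I(Lh)_p=2h_p|_I$ on every hold interval $I$. By antiperiodicity, it suffices to check the intervals of one sign.

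Let $p\in U$ and $h_p|_I=a$. By (1), each instance neighbor has integral $-la$ over $I$. By (2), the locking neighbors sum to $-Mb\,s_1^0$. This sum has integral $-Mb$, since $I$ has odd length and starts at an even integer. Similarly, the locking neighbors of an agent in $W$ sum to $Ma\,s_1^0$. The conditions are therefore
$$\frac2k\begin{bmatrix}a\\b\\a'\\b'\end{bmatrix}=\begin{bmatrix}\Pi D+rl&M&mn_U&0\\M&\Pi D&0&l\,n_W\\m&0&m&0\\0&l&0&l\end{bmatrix}\begin{bmatrix}a\\b\\a'\\b'\end{bmatrix}.$$
The matrix is nonnegative and irreducible, so it has a positive Perron vector. Its Perron root is at least that of the upper left $2\times2$ block. Testing that symmetric block with $(1,1)$ gives the lower bound $\Pi D+M+rl/2=2/K$. ∎

For the frustrated case, we first consider exact square waves. A *wave pattern* is a family $f=(f_p)$, indexed by the core, in which each $f_p$ is a real multiple of some $s_{T_p}^{\phi_p}$. Let $\|f\|_w^2:=\sum_pw_p\|f_p\|^2$.

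**Lemma 5.** If $H$ is $\gamma$-frustrated, then every wave pattern satisfies
$$-\langle f,Af\rangle\le(\Lambda-5)\|f\|_w^2.$$
△

*Proof.* Choose the phases so that $f_p=a_ps_m^{\phi_p}$ on $U$ and $f_p=-a_ps_l^{\phi_p}$ on $W$, with all $a_p\ge0$. Let $g_p:=a_ps_1^{\phi_p}$, and let $\bar g$ be the $w$-weighted mean of the $g_p$. Put
$$\mathcal N:=\|f\|_w^2,\qquad \mathcal V:=\sum_pw_p\|g_p-\bar g\|^2\le\mathcal N.$$
By (3) and the spectral gap of the locking graph,
$$-\langle f,A_Xf\rangle=\frac1\Pi\Big(M\mathcal N-\sum_{pq\text{ locking}}\|g_p-g_q\|^2\Big)\le\frac M\Pi\mathcal N-\frac{M}{2\Pi}\mathcal V.\tag{10}$$

Let $o$ be a core agent that minimizes $\|g_o-\bar g\|$. Then $\sum_pw_p\|g_p-g_o\|^2\le2\mathcal V$. Form a pattern $f'$ by changing every amplitude to $a_o$ and every phase $\phi_p$ to a nearest point $\phi_p'$ of $\phi_o+2\mathbb Z$. By (1),
$$\|f_p-f_p'\|^2=(a_p-a_o)^2+\frac{4a_pa_o|\phi_p-\phi_p'|}{T_p}\le\|g_p-g_o\|^2.$$
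Hence $\|f-f'\|_w^2\le2\mathcal V$.

On each of the $m$ copies of $H$, the numbers $(\phi_p'-\phi_o)/2\bmod m$ form a labeling. Modulo $2m$, the phases at the ends of a satisfied edge are at distance $m-1$. On any other edge they are at distance at most $m-3$. By (1), $-\langle f_p',f_q'\rangle$ equals $a_o^2l/m$ in the first case and is at most $a_o^2(l-4)/m$ in the second. Since $\|f'\|_w^2=2\Pi na_o^2$, frustration gives
$$-\langle f',A_Hf'\rangle\le nra_o^2(l-4\gamma)=\lambda_0\|f'\|_w^2,\qquad\lambda_0:=\frac{r(l-4\gamma)}{2\Pi}\in[0,r].$$

The quadratic form $\Psi(f):=-\langle f,A_Hf\rangle-\lambda_0\|f\|_w^2$ has norm at most $2r$ with respect to $\|\cdot\|_w$, and $\Psi(f')\le0$. Therefore
$$\Psi(f)\le2r\sqrt{2\mathcal V}\big(2\sqrt{\mathcal N}+\sqrt{2\mathcal V}\big)\le10r\sqrt{\mathcal V\mathcal N}\le\frac M{2\Pi}\mathcal V+\mathcal N,$$
where the last step uses $M=50r^2\Pi$. Adding (10) gives $-\langle f,Af\rangle\le(\Lambda-2\gamma r/\Pi+1)\mathcal N$. The claim follows from $\gamma r\ge3\Pi$. ∎

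The next lemma shows that an agent at its stability limit can depart from a square wave only by losing energy. It allows arbitrarily many short intervals.

**Lemma 6.** Let $0=t_0<\dots<t_\nu\le R$, where $t_{i+1}-t_i=1-\rho_i$ and $\rho_i\in[0,1)$. Let $y_{i+1}=(2\rho_i-1)y_i$, and let $y$ and $\rho$ be the step functions with values $y_i$ and $\rho_i$ on $[t_i,t_{i+1})$. Then some $f\in\{0,y_0s_1^0\}$ satisfies
$$\int_0^{t_\nu}(y-f)^2\le25(R+2)\int_0^{t_\nu}\rho y^2.$$
△

*Proof.* By scaling, assume $y_0=1$. Let $E:=\int_0^{t_\nu}\rho y^2$. Since $y_i^2-y_{i+1}^2=4\rho_i(1-\rho_i)y_i^2$, the sequence $y_i^2$ is nonincreasing and ends at $1-4E$. If $E\ge1/16$, take $f=0$.

Otherwise $y_i^2>3/4$ for all $i$, and so
$$\sum_i\min\{\rho_i,1-\rho_i\}\le2\sum_i\rho_i(1-\rho_i)\le3E.$$
Let $n_i$ count the indices $i'<i$ with $\rho_{i'}<1/2$. Then $|t_i-n_i|\le3E$, and $y_i$ has sign $(-1)^{n_i}$.

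Suppose $t\in[t_i,t_{i+1})$ is farther than $3E$ from every integer. Then $n_i<t<n_{i+1}\le n_i+1$, so $|y(t)-s_1^0(t)|=1-|y_i|\le4E$. The remaining times have measure at most $6E(R+2)$, and $|y-s_1^0|\le2$ there. The squared error is thus at most $16E^2R+24E(R+2)\le25(R+2)E$. ∎

**Lemma 7.** If $D$ is sufficiently large in terms of $m$ and $H$ is $\gamma$-frustrated, then every gain in $(0,K']$ is stabilizing on $\mathcal G(H)$, for every choice of the $T_1^p$. △

*Proof.* We verify Lemma 3 with $k=2/(\Pi D)$ and $c=1-\rho_0$, so that $ck=K'$. Below, $C$ denotes constants that depend only on $m$, $r$ and $M$. They do not depend on $n$ or $D$.

Fix a solution with a $c$-free schedule and a time $t_f\in\Pi\mathbb Z_{>0}$ at which all agents broadcast. Unmarked integrals are over $[0,t_f]$, and $Q$ and $J$ are evaluated at $t_f$. For a core agent, define
$$z_p:=(Lh)_p/d_p,\qquad \rho_p(t):=1-|I_p(t)|/T_p\ge\rho_0.$$
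Since $kd_p=2/T_p$, we have $\dot x_p=-2z_p/T_p$. With sums over the core, let
$$Z:=\int\sum_pw_pz_p^2,\qquad\Theta:=\int\sum_pw_p\rho_pz_p^2\ge\rho_0Z,\qquad G:=D(Z-\Theta).$$

*Step 1: energy bounds.* Cauchy–Schwarz gives $d_pz_p^2\le\sum_{q\sim p}(h_p-h_q)^2$, so $DZ\le2Q$. Each leaf has its own edge. Consequently,
$$\int\sum_{q\text{ core}}\dot x_q^2\le\frac{8Q}{D},\qquad\int\sum_{q\text{ leaf}}\dot x_q^2\le k^2Q.\tag{11}$$
In (8), the core contributes $2kG$ and the leaves contribute at most $\Pi k^2Q$. Thus
$$J\le2k(G+Q/D)+\mathcal O_0.\tag{12}$$
Extend $z$ by zero on the leaves. Expanding $(h-z)^\top L(h-z)\ge0$ and integrating gives
$$DZ\le Q-\int z^\top Az.\tag{13}$$

*Step 2: approximation by wave patterns.* Consider a window $B=[j\Pi,(j+1)\Pi]\subset[2\Pi,t_f]$, and put $B^+:=[(j-2)\Pi,(j+2)\Pi]\cap[0,t_f]$. For a core agent $p$, let $t_0<\dots<t_\nu$ be the shortest run of consecutive broadcasts with $B\subset[t_0,t_\nu]$. Then $t_0\ge(j-1)\Pi$ and $t_\nu\le\min\{(j+2)\Pi,t_f\}$.

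Let $\bar h_p:=h_p-z_p$ be the mean of the neighbors' held values. Put $\bar c:=\bar h_p(t_0)$ and $\omega_{p,B}:=\sup_{[t_0,t_\nu)}|\bar h_p-\bar c|$. Taking $h$ right-continuous, we have
$$h_p(t_{i+1})-\bar c=(2\rho_p(t_i)-1)(h_p(t_i)-\bar c)+\frac2{T_p}\int_{t_i}^{t_{i+1}}(\bar h_p-\bar c).$$
Let $y$ be the step function that starts at $h_p(t_0)-\bar c$ and obeys this recursion without the integral. Since $|2\rho_p-1|\le1$, we have $|z_p-y|\le(6\Pi+1)\omega_{p,B}$ on $[t_0,t_\nu)$. Apply Lemma 6 with time measured from $t_0$ in units of $T_p$. It yields a multiple $f_p$ of $s_{T_p}^{t_0}$ with
$$\int_B(z_p-f_p)^2\le C\int_{B^+}\rho_pz_p^2+C\omega_{p,B}^2.\tag{14}$$

Every value held by a neighbor $q$ during $[t_0,t_\nu)$ is a value of $x_q$ on $B^+$. Hence $\omega_{p,B}\le d_p^{-1}\sum_{q\sim p}\int_{B^+}|\dot x_q|$. Agent $p$ has at most $mM+r$ core neighbors and at most $mD$ leaves, so
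$$\omega_{p,B}^2\le\frac C{D^2}\int_{B^+}\Big(\sum_{q\sim p,\ q\text{ core}}\dot x_q^2+D\sum_{q\sim p,\ q\text{ leaf}}\dot x_q^2\Big).$$
The sets $B^+$ have bounded overlap, so (11) gives $\sum_{p,B}\omega_{p,B}^2\le CQ/D^3$.

Define $f$ window by window, with $f=0$ before time $2\Pi$. Summing (14), and using (7) for the initial segment, we obtain
$$\mathcal R:=\int\sum_pw_p(z_p-f_p)^2\le C\Theta+CQ/D^3+\mathcal O_0.\tag{15}$$

*Step 3: dissipation.* The quadratic form
$$\Phi(z):=-\int z^\top Az-(\Lambda-5)\int\sum_pw_pz_p^2$$
has norm at most $C$ in the weighted $L^2$ space. Lemma 5, applied on each window, gives $\Phi(f)\le0$. Hence
$$\Phi(z)\le C\sqrt{\mathcal R}\,\big(2\sqrt Z+\sqrt{\mathcal R}\big)\le Z+C\mathcal R.$$
Combining this with (13) and (15) yields
$$G\le(1+C/D^3)Q+(\Lambda-4)Z-(D-C)\Theta+\mathcal O_0.$$
For large $D$, we have $(D-C)\Theta\ge(D-C)\rho_0Z\ge(\Lambda-2)Z$. Since $Z\ge G/D$, it follows that
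$$(1+2/D)\,G\le(1+C/D^3)\,Q+\mathcal O_0.$$
For large $D$, substitution into (12) gives $J\le(2-1/D)kQ+\mathcal O_0$. All requirements on $D$ involve only $m$, $r$ and $M$. ∎

**Theorem 1.** For every odd $m\ge3$ there are rational numbers $K,\varepsilon>0$ and an integer $\Delta$ with the following property. Given a connected graph of maximum degree at most $\Delta$ and values $T_p\in\{m-2,m\}$, it is NP-hard to distinguish between these cases:

(a) some gain in $(0,K]$ is not stabilizing, so that $k^\circ\le k^\star\le K$;

(b) $k^\star\ge k^\circ>(1+\varepsilon)K$.

In each case the conclusion holds for all estimator gains and all timer parameters and perturbation bounds consistent with the given $T_p$. Thus neither margin can be approximated within a factor $1+\varepsilon$ in polynomial time unless P = NP. △

*Proof.* Fix $D$ as in Lemma 7, take $K$ and $K'$ from (6), and let $\Delta=mD$. Choose a positive rational $\varepsilon<K'/K-1$. The network $\mathcal G(H)$ is computable from $H$ in polynomial time.

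If $H$ is satisfiable, Lemma 4 gives (a), because gaps equal to $T_p$ are always admissible. If $H$ is $\gamma$-frustrated, Lemma 7 gives (b). Lemma 2 completes the proof. ∎

A Lyapunov test usually certifies one gain at a time, and its certificate may be hard to find even when it is easy to check. The following result covers such tests.

**Corollary 1.** Restrict the networks of Theorem 1 to $T_1^p\le T_2^p/2$. Deciding whether the gain $K$ is stabilizing is coNP-hard. Moreover, unless NP = coNP, every sound stability test whose certificates have polynomial size and can be checked in polynomial time fails to certify $K$ on infinitely many networks with $k^\circ>(1+\varepsilon)K$. △

*Proof.* On $\mathcal G(H)$ we have $\mu=\Pi D$. By (9), the gain in Lemma 4 satisfies $k_H\ge1/(\Pi D)>K/2$. Compressing time by the factor $k_H/K\in(1/2,1]$ gives a periodic solution at gain $K$ with admissible gaps.

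So $K$ is not stabilizing when $H$ is satisfiable, and it is stabilizing when $H$ is $\gamma$-frustrated. Certificates for all but finitely many frustrated instances would place a coNP-hard problem in NP. ∎

For the free margin, the factor in Theorem 1 cannot be made arbitrarily large unless P = NP.

**Theorem 2.** For every connected graph with $N\ge3$ and all $T_p>0$, with $\mu=\max_pd_pT_p$,
$$k_{\rm LMI}\le\frac1\mu\le k^\circ\le\frac5\mu.$$
△

*Proof.* The middle inequality is (9).

*Upper bound on $k^\circ$.* Let $p$ attain $\mu$, and put $T:=T_p$ and $k_0:=5/\mu$. Let $L_p$ be $L$ with row and column $p$ removed. Choose an integer $j$ with $T/j\le\min_qT_q$ and $j\ge k_0T\lambda_{\max}(L_p)$. Starting at time $0$, let $p$ broadcast with period $T$ and all other agents with period $T/j$. This schedule is admissible when the $T_1^q$ are small.

If $x_p(0)=1$, the vector $y$ of the other states obeys
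$$y(T)-\mathbf 1=R\,(y(0)-\mathbf 1),\qquad R:=(I-kTL_p/j)^j.$$
For $k\le k_0$, take $y(0)=-(I+R)^{-1}(I-R)\mathbf 1$, so that $y(T)=-y(0)$. Conservation of $\mathbf 1^\top x$ gives $x_p(T)=1-2F(k)$, where
$$F(k):=\mathbf 1^\top(I+R)^{-1}(I-R)\mathbf 1.$$
If $F(k)=1$, then $x(T)=-x(0)$ and we have a periodic solution with $\xi\not\equiv0$. As $F$ is continuous and $F(0)=0$, it suffices to show that $F(k_0)>1$.

Let $a:=k_0T/2=5/(2d_p)$. At $k=k_0$, an eigenvalue $\lambda$ of $L_p$ corresponds to an eigenvalue of $R$ in $[0,(1+2a\lambda)^{-1}]$. Therefore
$$F(k_0)\ge\mathbf 1^\top aL_p(I+aL_p)^{-1}\mathbf 1=\min_y\big\{|y-\mathbf 1|^2+a\,y^\top L_py\big\}.$$
The form $y^\top L_py$ is the sum of squared edge differences with the value at $p$ set to zero. If $d_p\ge2$, keeping only the edges at $p$ gives the lower bound $d_pa/(1+a)\ge10/9$. If $d_p=1$, the neighbor $q$ of $p$ has another neighbor $q'$, and the minimum is at least
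$$\min\Big\{(y_q-1)^2+(y_{q'}-1)^2+\tfrac52y_q^2+\tfrac52(y_q-y_{q'})^2\Big\}=\tfrac{60}{59}.$$

*Upper bound on $k_{\rm LMI}$.* Restrict the inequality of [1, Thm. 1] to $\tilde a=\tilde\theta=0$. It then requires
$$2y^\top Pv+2e^\top P_2(\tau)v-\varsigma\,e^\top P_2(\tau)e<0,\qquad v:=-kL(y-e),$$
for all $(y,e)\ne0$ with $y\perp\mathbf 1$ and all timer values. Here $P$ is a constant symmetric matrix, $P_2(\tau)=\operatorname{diag}(P_{2,p}\exp(\sigma\tau_p))\succ0$, and $\varsigma:=\sigma\min_p(b_p-\delta_p)>0$.

Fix any agent $p$, and let $u_p$ be its unit vector. Take $y=(\alpha+\beta)Su_p$ and $e=\beta u_p$. With $g:=2k\,u_p^\top SPLu_p$ and $\pi_p:=P_{2,p}\exp(\sigma\tau_p)$, the form becomes
$$-g\alpha^2-(g+2kd_p\pi_p)\alpha\beta-\varsigma\pi_p\beta^2.$$
Negative definiteness requires $g>0$ and $(g+2kd_p\pi_p)^2<4g\varsigma\pi_p$. Writing $2kd_p\pi_p/g=\exp(2\psi)$, this reads $2kd_p\cosh^2\psi<\varsigma$. As $\tau_p$ varies, $\psi$ covers an interval of length $\sigma T_2^p/2\ge\varsigma T_p/2$. Hence
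$$2kd_p\cosh^2(\varsigma T_p/4)<\varsigma\qquad\text{for every }p.\tag{16}$$
Since $\cosh^2\psi\ge1+\psi^2\ge2\psi$, we obtain $kd_pT_p<1$. ∎

The single-point test in [1, Cor. 1] does not escape these limits. Read as in its proof, it checks negativity only on the kernel of the flow matrix. On that kernel $\tilde a=\tilde\theta=0$, $y=Se$ and $v=0$, so the check succeeds for every gain. By Theorem 2, it cannot imply the full matrix inequality.

## VI. Example

Consider a star with $n\ge2$ leaves. Let $T_p=1$ at the leaves and $T_p=1/n$ at the center. Then $\mu=1$, so every gain below $1$ is stabilizing.

Suppose that the matrix inequality of [1] is feasible at gain $k$. At the center, (16) gives $\varsigma>2kn$. At a leaf, it gives $k<2\varsigma\exp(-\varsigma/2)$, and the right side is decreasing for $\varsigma\ge2$. If $kn\ge1$, it follows that $k<4kn\exp(-kn)$, that is, $kn<\ln(4n)$. This bound also holds if $kn<1$. Thus
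$$k_{\rm LMI}\le\frac{\ln(4n)}{n},\qquad\frac{k^\circ}{k_{\rm LMI}}\ge\frac{n}{\ln(4n)}.$$
For $n=1000$, the test of [1] certifies no gain above $0.0083$, whereas (9) certifies every gain below $1$. The loss comes from using one exponent $\sigma$ for all timers.

## VII. Conclusion

The gain range certified in [1] can be enlarged by an unbounded factor, to within a factor of five of the free margin on every network with at least three agents. Unless P = NP, no polynomial-time method comes arbitrarily close to the margin. This remains true on bounded-degree graphs with two timer settings of ratio $m/(m-2)$.

The hardness factor obtained here is very close to one and the degree bound is large. Neither has been optimized. The best polynomial-time approximation factor for $k^\circ$, which lies between $1+\varepsilon$ and $5$ if P ≠ NP, remains open. We also do not know whether $k^\star$ has a constant-factor approximation when the timers are exactly periodic.

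## References

[1] F. M. Zegers and S. Phillips, "ChronoSync: A decentralized chronometer synchronization protocol for multi-agent systems," arXiv:2504.04347, 2025.

[2] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems & Control Letters*, vol. 53, 2004.

[3] F. Xiao, Y. Shi, and W. Ren, "Robustness analysis of asynchronous sampled-data multi-agent networks with time-varying delays," arXiv:1710.02014, 2017.

[4] H. Fujioka, "Stability analysis of systems with aperiodic sample-and-hold devices," *Automatica*, vol. 45, 2009.

[5] J. Thomas, C. Fiter, L. Hetel, N. van de Wouw, and J.-P. Richard, "Frequency-domain stability conditions for asynchronously sampled decentralized LTI systems," *Automatica*, vol. 129, 2021.

[6] J. N. Tsitsiklis and V. D. Blondel, "The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate," *Math. Control Signals Systems*, vol. 10, 1997.

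[7] "Uniform stability of continuous-time switched linear systems is undecidable," arXiv:2612.44214.

[8] V. S. Kozyakin, "Algebraic unsolvability of problem of absolute stability of desynchronized systems," *Automation and Remote Control*, vol. 51, 1990.

[9] V. D. Blondel and A. Olshevsky, "How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard," *SIAM J. Control Optim.*, vol. 52, 2014.

[10] T. Wang and J. Roychowdhury, "OIM: Oscillator-based Ising machines for solving combinatorial optimisation problems," in *Proc. UCNC*, 2019.

[11] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. System Sci.*, vol. 43, 1991.

[12] U. Feige, M. M. Halldórsson, G. Kortsarz, and A. Srinivasan, "Approximating the domatic number," *SIAM J. Comput.*, vol. 32, 2002.

[13] E. Petrank, "The hardness of approximation: Gap location," *Computational Complexity*, vol. 4, 1994.

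[14] N. Alon, "Explicit expanders of every degree and size," *Combinatorica*, vol. 41, 2021; arXiv:2003.11673.

[15] R. Datko, "Uniform asymptotic stability of evolutionary processes in a Banach space," *SIAM J. Math. Anal.*, vol. 3, 1972.
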